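# Nearly Tight Memory Bounds for Real-time Realization of Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric yields a tracking controller in two ways: by searching for a geodesic at every instant, or by keeping a path in the controller state and updating it. This paper determines, up to logarithmic terms, how much state is needed to avoid the search. We consider $n$-dimensional systems, not necessarily affine in the input, with dimension-free smoothness bounds, contraction rate $\lambda\le1$ and small additive disturbances. Controllers are sampled and access the model and metric by point evaluations. For initial errors up to $D\ge1$, about $n\min\{D,1/\lambda\}$ bits suffice to track all references with a given Lipschitz bound, at rate $\lambda$ and with constant overshoot. The number of evaluations is independent of $n$. Conversely, for large $n$, this much memory is necessary in the worst case unless the number of samples and evaluations per unit time is exponential in $n$. The lower bound allows discontinuous and randomized controllers, full preview of the reference, and $2^n$ bits of data computed offline.

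## I. Introduction

Tracking arbitrary trajectories of a nonlinear system usually requires online computation. Contraction theory [1] reduces the stability question to a linear one, and a control contraction metric (CCM) [2] does the same for feedback design. The design produces a differential feedback, which is integrated along a path from the reference state to the measured state. The cost of implementation lies in obtaining this path.

The static realization of [2] uses a minimal geodesic. This is a nonconvex problem, for which a pseudospectral method was given in [3]. Learned controllers [5], [6] avoid it by requiring an explicit contracting feedback, which is a stronger condition. Wang and Manchester [4] instead made the path the internal state of a dynamic controller. Their analysis treats an infinite-dimensional state, while their implementation keeps a fixed number of Chebyshev nodes. They thus exchange computation for memory, but do not determine how much memory is needed, or whether a different architecture could manage with much less.

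In this paper we answer both questions, up to logarithmic terms, for the class of smooth systems defined in Section II. The goal is tracking at the full rate $\lambda$ with constant overshoot, from initial errors up to $D$, under small disturbances. Memory means the number of bits carried from one sampling instant to the next.

- With no memory, a number of model evaluations exponential in $n$ suffices.
- With about $n\min\{D,1/\lambda\}$ bits, a number of evaluations independent of $n$ suffices (Theorem 2).
- With substantially fewer bits, exponentially many evaluations per unit time are necessary in the worst case. Otherwise an initial error $D\ll1/\lambda$ can grow to order $1/\lambda$, although the metric certifies overshoot $2$ (Theorem 3).

For $D\le1/\lambda$, the threshold is the cost of storing one node per unit length of path. In this range the path state proposed in [4] is therefore essentially minimal. The hard systems have saturating inputs and an input-dependent differential gain. They can be made control-affine (Remark 3), but we do not prove the lower bound for the narrower setting of [4], where the gain depends only on the state.

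Tradeoffs between memory and queries have been studied for convex optimization and feasibility [7]–[10]. There, an algorithm must retain what it has learned about one fixed problem. Here it must retain the recent past of the reference, even though the current state, the model and the metric determine a correct input. The upper bound combines the forward flow of [2], [4] with the classical broken-geodesic approximation [11]. The lower bound embeds a pursuit game of lion-and-man type [12] in a system with a CCM. Its counting step follows the method of Borodin and Cook [13], and offline data are handled by the multi-instance argument used in cryptography, e.g., [14].

Section II defines the systems and controllers. Section III constructs the realization, and Section IV proves the lower bound. Two auxiliary lemmas are in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$. Matrices and higher derivatives are measured in the induced operator norms, and $\log$ has base $2$. For a Riemannian metric $M(x)$ we write $\|\delta\|_x^2=\delta^\top M(x)\delta$ and denote the Riemannian distance by $\operatorname{dist}$. A *polygon* is a finite sequence of nodes $c=(c_0,\dots,c_N)$. Its length is
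$$\ell(c)=\sum_{l=0}^{N-1}\operatorname{dist}(c_l,c_{l+1}).$$

Throughout, $0<\Delta\le\lambda\le1$ and $D\ge1$. Constants in $O(\cdot)$ depend only on the bound $L\ge1$ introduced next, and never on $n$.

### B. Control Contraction Metrics

Consider the system
$$\dot x=F(x,u)+d,\qquad |d(t)|\le\Delta,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $m\le n$. Put $A=\partial F/\partial x$ and $B=\partial F/\partial u$. As in [2], [15], a metric $M(x)$ is a CCM with rate $\lambda$ and gain $K(x,u)$ if
$$\partial_FM+M(A+BK)+(A+BK)^\top M\preceq-2\lambda M\tag{2}$$
for all $(x,u)$. Here $\partial_FM$ is the derivative of $M$ along $F$.

Let $\mathcal C(n,\lambda,L)$ be the class of smooth triples $(F,M,K)$ which satisfy (2) and the following bounds:

- $I\preceq M\preceq R^2I$ for some $R\le L$;
- the first and second derivatives of $F$ and $M$ are bounded by $L$;
- $K$ and its first derivative are bounded by $L$.

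Such a metric is complete. A minimal geodesic from $a$ to $b$ stays within Euclidean distance $R|b-a|$ of $a$, so
$$\operatorname{dist}(a,b)=\bigl(1+O(|b-a|)\bigr)\|b-a\|_a.\tag{3}$$

A *reference* is a solution $(x^*,u^*)$ of (1) with $d=0$ such that $x^*$ and $u^*$ are $L$-Lipschitz. The tracking error is $e=x-x^*$.

### C. Controllers with Finite Memory

A controller has a sampling period $h$, with $1/h$ an integer, and three resources:

1. a state of $S$ bits, initially zero;
2. $Q$ adaptive queries per sample, each returning $F$, $M$, $K$ and their derivatives at one point;
3. a read-only table of $P$ bits, computed offline in any manner from complete knowledge of $(F,M,K)$.

At time $t_i=ih$ it reads $i$, its state, and the exact values of $x(t_i)$, $x^*(t_i)$ and $u^*(t_i)$. It then makes its queries, writes a new state, and chooses an input $u_i$ to hold until $t_{i+1}$.

The rule for doing so may depend on $n,\lambda,L,D,\Delta$ and is otherwise arbitrary. Workspace used within one step is not counted. A randomized controller also has free access to a random seed. The disturbance on $[t_i,t_{i+1}]$ may depend on $x(t_i)$ and $u_i$.

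A controller is a *realization with overshoot $\Omega\ge1$* if
$$|e(t)|\le\Omega\left(e^{-\lambda t}|e(0)|+\Delta/\lambda\right)\quad\text{for all }t\ge0\tag{4}$$
for every triple in $\mathcal C(n,\lambda,L)$, every reference, every $|e(0)|\le D$ and every disturbance. For randomized controllers we require (4) with probability at least $1/2$ in each case.

## III. Finite-memory Dynamic Realization

### A. Path Update

We first make a *follower* $(x_i,u_i)$ track a *leader* $(\bar x_i,\bar u_i)$. A sequence of state–input pairs has *defect $\eta$* if
$$|x_{i+1}-x_i-hF(x_i,u_i)|\le h\eta\quad\text{for all }i.$$

Let $\rho=\rho(L)\in(0,1]$ be the radius given by Lemma 5, within which geodesics are easy to compute. The controller maintains a polygon from $\bar x_i$ to $x_i$ whose links have Euclidean length at most $\rho$. Initially it is a uniform subdivision of the straight segment. Each sample consists of four steps.

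1. **Refine.** Divide the minimal geodesic of each link into $h^{-2}$ equal parts, computing the new nodes to accuracy $h^4$. Call the resulting polygon $(c_0,\dots,c_N)$.
2. **Integrate.** Set $\kappa_0=\bar u_i$ and
$$\kappa_{l+1}=\kappa_l+K(c_l,\kappa_l)(c_{l+1}-c_l).$$
Apply $u_i=\kappa_N$.
3. **Advance.** Set $c_l^+=c_l+hF(c_l,\kappa_l)$.
4. **Compress.** Keep both endpoints. Going along $c^+$, also keep each node at Euclidean distance at least $\rho/4$ from the node last kept. Round the interior nodes to accuracy $h^2$ and store them.

At the next sample the endpoints are replaced by $\bar x_{i+1}$ and $x_{i+1}$. Let $\ell_i$ be the length of the polygon just before Step 1.

**Lemma 1.** *Suppose that the leader and the follower have defect $\eta\ge\Delta$. Let $G\ge1$ satisfy*
$$|F(\bar x_i,\bar u_i)|\le G,\qquad L|x_0-\bar x_0|+3L\eta/\lambda\le G.$$
*There is a constant $C=C(L)$ such that, if $h\le\Delta/(CG^3)$, then*
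$$|x_i-\bar x_i|\le\ell_i\le Re^{-\lambda t_i}|x_0-\bar x_0|+3R\eta/\lambda\tag{5}$$
*and $|F(x_i,u_i)|=O(G)$. The number of stored nodes is $O(1+|x_0-\bar x_0|+\eta/\lambda)$. The conclusions at step $i$ use only the defects of earlier steps.*

*Proof.* We use induction, starting from $\ell_0\le R|x_0-\bar x_0|$. At step $i$ we have $\ell_i\le G$, and there are $O(G)$ links. Step 1 adds $O(h^2)$ to the length of each link. Hence
$$\ell(c)\le\ell_i+O(h^2G),$$
and the increments $\delta_l=c_{l+1}-c_l$ are $O(h^2)$.

Since $K$ is bounded, $|c_l-\bar x_i|+|\kappa_l-\bar u_i|=O(G)$. Thus $|F(c_l,\kappa_l)|=O(G)$ for all $l$, including $l=N$. Taylor's formula at $(c_l,\kappa_l)$ gives
$$
\begin{aligned}
c_{l+1}^+-c_l^+&=\bigl(I+h(A+BK)\bigr)\delta_l+O(h|\delta_l|^2),\\
M(c_l^+)&=M(c_l)+h\,\partial_FM+O(h^2G^2).
\end{aligned}
$$
By (2),
$$\|c_{l+1}^+-c_l^+\|_{c_l^+}\le\bigl(1-\lambda h+O(h^2G^2)\bigr)\|\delta_l\|_{c_l}.$$
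Summing and using (3), we obtain
$$\ell(c^+)\le(1-\lambda h)\ell_i+O(h^2G^3).$$

Deleting nodes does not increase the length, by the triangle inequality. At most $4\ell(c^+)/\rho+2$ nodes remain, so rounding adds $O(h^2G)$. Replacing the endpoints moves each by at most $h\eta$, and so adds at most $2Rh\eta$. For large $C$ it follows that
$$\ell_{i+1}\le(1-\lambda h)\ell_i+3Rh\eta.\tag{6}$$
This gives (5) and the bound on the number of nodes. Each new link has Euclidean length at most $\rho/4+O(h^2)+2h\eta\le\rho$, which closes the induction. ∎

### B. Robust State Feedback

The update above stores a number of nodes proportional to the initial error. When this error exceeds $1/\lambda$, the motion of the reference is negligible for a while, and the path can be recomputed from its initial data. This caps the memory.

**Theorem 2.** *Let $\Lambda=\log(2nD/\Delta)$. There is $\Omega=\Omega(L)$ for which the following deterministic realizations with overshoot $\Omega$ exist on $\mathcal C(n,\lambda,L)$. Both have $P=0$ and $1/h$ polynomial in $D/\Delta$.*

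*(a) A dynamic realization with*
$$S=O\bigl(n\min\{D,1/\lambda\}\,\Lambda^2\bigr).$$
*Its query count $Q$ is polynomial in $D/\Delta$ and independent of $n$. Its number of arithmetic operations per sample is polynomial in $n$ and $D/\Delta$.*

*(b) A static realization with $S=0$ and $Q=2^{O(n\Lambda)}$.*

*Proof.* All applications of Lemma 1 below have $G=O(D+1/\lambda)$, and we choose $h$ for the largest of these values.

A sampled reference has defect $O(h)\le\Delta$ and satisfies $|F(x^*,u^*)|\le L$. Whenever $|F(x_i,u_i)|=O(G)$, the next step of the plant has defect $\Delta+O(hG)\le2\Delta$. So Lemma 1 applies inductively with the reference as leader, the plant as follower, and $\eta=2\Delta$. Between samples, the error and the exponential term in (5) change by $O(hG)$. Therefore
$$|e(t)|\le Re^{-\lambda t}|e(0)|+7R\Delta/\lambda,\tag{7}$$
with $O(1+|e(0)|)$ stored nodes.

*(a)* Put $E=|e(0)|$. If $E\le1/\lambda$, use the controller just described.

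Otherwise let $\tau$ be the first sampling time with $Ee^{-\lambda\tau}\le\tau+1/\lambda$. Then $\tau=O(\min\{D,\Lambda/\lambda\})$. Since the inequality fails at $\tau-h$,
$$t+1/\lambda=O(Ee^{-\lambda t})\quad\text{on }[0,\tau].\tag{8}$$
Store $\tau$ and copies $a,b,\hat x_0$ of $x^*(0),u^*(0),x(0)$, rounded to accuracy $h^2$.

The constant sequence $(a,b)$ has defect $3L$. Apply the path update to this leader and to the virtual follower
$$\hat x_{i+1}=\hat x_i+hF(\hat x_i,\hat u_i).$$
Lemma 1 gives
$$|\hat x_i-a|=O(Ee^{-\lambda t_i}+1/\lambda),\qquad |F(\hat x_i,\hat u_i)|=O(D+1/\lambda).$$
This virtual run is determined by $a,b,\hat x_0$. We repeat it from time zero at every sample, so its polygon is never stored.

Until time $\tau$, make the plant follow $(\hat x_i,\hat u_i)$. By Lemma 1 with $\eta=2\Delta$, this takes $O(1)$ stored nodes and gives $|x_i-\hat x_i|=O(1)$. Also $|x^*(t)-a|\le Lt+1$. By (8),
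$$|e(t)|=O(Ee^{-\lambda t})\quad\text{on }[0,\tau].$$
In particular $|e(\tau)|=O(\min\{D,\Lambda/\lambda\})$. At time $\tau$, restart the path update with the true reference as leader. Then (7) gives (4), and at most $O(\min\{D,\Lambda/\lambda\})$ nodes are ever stored.

Each stored vector is within $O(D+1/\lambda)$ of the current sample of $x^*$ or $u^*$. It is therefore enough to store its coordinates modulo an integer greater than twice this distance. Rounding each coordinate to accuracy $h^2/n$ uses $O(n\Lambda)$ bits per vector, which proves the bound on $S$.

One sample requires at most $\tau/h+2$ path updates. Each involves $O(G)$ calls to Lemma 5 and $O(Gh^{-2})$ further queries. This proves the bounds on computation.

*(b)* At each sample take an $h^4$-net of the ball of radius $G+1$ about $x^*$, and add the points $x^*$ and $x$. The net can be chosen with $2^{O(n\Lambda)}$ points. Query $M$ at all of them. Join $a$ to $b$ with weight $\|b-a\|_a$ whenever $|b-a|\le2h^2$.

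Sample a minimal geodesic at spacing $h^2$ and round it to the net. By (3), this shows that a shortest route from $x^*$ to $x$ in the graph has length at most $\operatorname{dist}(x^*,x)+O(h^2G)$. Apply Step 2 to such a route. The proof of Lemma 1 then gives (6) with $\ell_i=\operatorname{dist}(x^*(t_i),x(t_i))$, and (7) follows. ∎

*Remark 1.* For $|e(0)|\le1/\lambda$, the transient term in (7) has exactly the rate and overshoot certified by the metric. The dynamic realization computes only short geodesics. Its path need not approach a minimal geodesic between the endpoints.

## IV. Necessity of the Path State

In this section the controller may also read the entire future of the reference at every sample.

**Theorem 3.** *There are absolute constants $\epsilon\in(0,1)$ and $L_0\ge2$ with the following property. Let $n\ge1/\epsilon$ and $D\le\epsilon/\lambda$. Consider any controller, possibly randomized, such that*
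$$P\le2^n,\qquad (Q+1)/h\le2^{n/2},\tag{9}$$
$$S+n\log\frac{2}{h\Delta}\le\epsilon nD.\tag{10}$$
*Then there are a triple in $\mathcal C(n,\lambda,L_0)$ with $R=2$, a reference, an initial state with $|e(0)|\le D$, and a disturbance bounded by $\Delta$, for which*
$$\sup_{t\ge0}|e(t)|\ge\epsilon/\lambda$$
*with probability greater than $1/2$.*

The hard system is a vehicle whose top speed doubles inside certain narrow lanes. The reference travels through these lanes, and the plant starts behind it. To keep up, the plant must use lanes which the reference has already left. They are too hard to find by search, so they must be remembered.

We choose $\epsilon$ sufficiently small below. Note that (10) implies $D\ge1/\epsilon$, and hence $\lambda\le\epsilon^2$.

### A. A Family of Systems

Put $r=1/(1000\lambda)$, which is large. Write $x=(w,y)\in\mathbb R\times\mathbb R^{n-1}$. For $w>0$ define
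$$(s,q)=ry/w\in\mathbb R\times\mathbb R^{n-2}.$$
These coordinates are constant along rays from the origin.

Let $\mathcal G$ be a set of $N=2^{n-2}$ points in the ball of radius $2$ in $\mathbb R^{n-2}$, with pairwise distances at least $1$. Such a set exists because the unit balls about a maximal separated set cover that ball.

We call $\alpha\in\mathcal G$ a *track*. A *station* on it is a pair $(\alpha,j)$ with $0\le j\le j_{\max}=\lfloor r/3000\rfloor-1$. Each station has $N$ *lanes*, indexed by $g\in\mathcal G$:
$$\bigl\{(s,q):\ 1\le s-300j\le299,\ \ |q-r\alpha-g|\le1/3\bigr\}.$$
Distinct lanes are at least $1/3$ apart. The *core* of a lane is the segment $2\le s-300j\le298$, $q=r\alpha+g$.

At each station we *open* one lane, with index $g_{\alpha j}$. The indices are independent and uniform on $\mathcal G$.

Choose two smooth cutoffs with values in $[0,1]$:

- $\beta(s,q)$ is a product of fixed functions of $s$ and $|q|$. It is supported in $[1,299]\times\{|q|\le1/3\}$ and equals $1$ near $[2,298]\times\{0\}$.
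- $\gamma(z)$ equals $0$ for $z\le1/100$ and $1$ for $z\ge1/2$, and satisfies $|z\gamma'(z)|\le1/2$.

Define
$$\varphi(x)=(\ln2)\,\gamma(w/r)\sum_{\alpha,j}\beta(s-300j,\ q-r\alpha-g_{\alpha j}),$$
with $\varphi=0$ for $w\le0$. Then $0\le\varphi\le\ln2$. Only the factor $\gamma$ varies along rays, so
$$|x^\top\nabla\varphi|\le1/2.\tag{11}$$
On the support of $\varphi$ we have $w\ge r/100$ and $|(s,q)|\le3r$, and at most one summand is nonzero. The derivatives of $\varphi$ of each fixed order are therefore bounded by absolute constants.

Let $\Psi(u)=\psi(|u|)u$ be a fixed smooth map with $|\Psi|\le1$, equal to $u$ for $|u|\le0.95$ and to $0$ for $|u|\ge2$. Let $\chi$ be a smooth compactly supported function equal to $1$ on $[0,2]$. Set
$$
\begin{aligned}
F(x,u)&=-2\lambda x+e^{\varphi(x)}\Psi(u),\qquad M(x)=4e^{-2\varphi(x)}I,\\
K(x,u)\delta&=\chi(|u|)\bigl(\delta\,\nabla\varphi^\top-\nabla\varphi\,\delta^\top\bigr)u.
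\end{aligned}\tag{12}
$$

To verify (2), observe that $\Psi$ commutes with rotations. Hence $\Psi'(u)Zu=Z\Psi(u)$ for every skew-symmetric $Z$. The closed-loop differential dynamics are thus
$$\dot\delta=-2\lambda\delta+e^\varphi\bigl[(\nabla\varphi^\top\delta)\Psi+(\nabla\varphi^\top\Psi)\delta-(\delta^\top\Psi)\nabla\varphi\bigr].$$
The first and third terms in the bracket cancel in $\delta^\top\dot\delta$. Using (11),
$$\frac{d}{dt}\|\delta\|_x^2=-4\lambda\,(1-x^\top\nabla\varphi)\,\|\delta\|_x^2\le-2\lambda\|\delta\|_x^2.$$
So every triple (12) belongs to $\mathcal C(n,\lambda,L_0)$, with $R=2$ and an absolute constant $L_0$.

### B. References and Disturbances

Each track $\alpha$ carries one reference, which lies in the hyperplane $w=r$. At time $200j$ it is at rest at the start of the open core of station $(\alpha,j)$. It then makes two rest-to-rest moves with fixed smooth time profiles:

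1. It traverses the core, of length $296$, in $180$ time units at speed at most $1.8$.
2. It moves straight to the start of the next open core, less than $6$ away, in $20$ time units at speed at most $0.9$.

On reaching the last station it remains at rest.

We have $|x^*|\le3r$, and $e^\varphi=2$ on open cores. Thus
$$u^*=e^{-\varphi(x^*)}(\dot x^*+2\lambda x^*)$$
satisfies $|u^*|\le0.95$, so $\dot x^*=F(x^*,u^*)$. Both signals are $L_0$-Lipschitz after enlarging $L_0$. From time $200j$ onward, this reference depends only on the indices $g_{\alpha j'}$ with $j'\ge j$.

The disturbance prevents the controller from storing unlimited information in the digits of the plant state. Put $\mu=h\Delta/(200L_0)$. Fix a $\mu$-net $\mathcal X$ of the ball $|x|\le4r$ with $|\mathcal X|\le(12r/\mu)^n$.

On $[t_i,t_{i+1}]$, let $x^0$ be the undisturbed solution from $x(t_i)$ with input $u_i$. We call it the *free arc*. If it ends in the ball, let $\xi$ be the displacement from its endpoint to a nearest point of $\mathcal X$, with ties broken by a fixed rule. Otherwise let $\xi=0$. The curve
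$$x(t)=x^0(t)+\frac{t-t_i}{h}\,\xi$$
solves (1) with $|d|\le\mu(1/h+L_0)\le\Delta$. We use this disturbance throughout.

### C. Proof of Theorem 3

Put $J=\lfloor D/900\rfloor$ and $W=\lfloor j_{\max}/J\rfloor$. For small $\epsilon$ we have $J\ge D/1800$ and $300JW\ge r/20$.

On each track, start the plant at the initial reference point with its $s$-coordinate decreased by $900J$. Then $|e(0)|\le D$. Divide $[0,200JW]$ into $W$ *windows* of duration $200J$, numbered $\nu=0,\dots,W-1$. Call the track *good* if $|e(t)|<r/1000$ throughout these windows.

Fix the random seed of the controller. We show that, for most choices of the open lanes, fewer than a quarter of the tracks are good.

**Step 1: A good run uses many lanes behind the reference.** In a good run, every free arc stays within $r/500$ of $x^*(t)$. In that neighborhood $|\nabla s|\le1.01$, and the derivative of $x\mapsto(s,q)$ has norm at most $3$. In particular, the arcs meet only lanes of their own track.

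The drift $-2\lambda x$ does not change $s$. Along a free arc we therefore have $|\dot s|\le2.02$, and $|\dot s|\le1.01$ outside the open lanes. Passing from the end of one free arc to the start of the next changes $s$ by at most $0.01h$. Hence the plant advances by at most $406J$ during any part of a window.

Suppose that the free arcs of a window meet fewer than $J/5$ open lanes. The values of $s$ covered by those lanes have total length at most $60J$. All other values are crossed at speed at most $1.01$ or in the jumps between arcs. The net advance is then at most
$$60J+1.02\cdot200J<270J.$$
The reference advances by $300J$, so the *lag* $s(x^*)-s(x)$ grows by at least $30J$.

This cannot happen in every window. The final lag would be at least $30JW\ge r/200$, whereas in a good run it is at most $1.01r/1000$.

Let $\nu$ be the first window whose free arcs meet at least $J/5$ open lanes. At its start the lag is at least $900J$. Throughout this window,
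$$s\le300\nu J+2-900J+406J<300\nu J.$$
Thus all the lanes met belong to stations $j<\nu J$. In particular $\nu\ge1$, so the plant starts this window at a point of $\mathcal X$.

Define the *record* of the good track to consist of $\nu$ and the controller and plant states at the start of window $\nu$. There are at most $W2^S|\mathcal X|$ possible records. Since $W\le r\le1/\Delta$, the logarithm of this number is at most
$$S+C_1n\log\frac2{h\Delta}\le\frac{nJ}{80}.\tag{13}$$
Here $C_1$ is absolute, and the inequality follows from (10) for small $\epsilon$.

**Step 2: Fixed records rarely lead to those lanes.** Put $H=N/4$. Fix, independently of the open lanes,

- a string of $P$ bits for the offline table;
- a set of $H$ tracks;
- a possible record for each of these tracks, with window number $\nu_\alpha$.

Call $g_{\alpha j}$ *hidden* if $\alpha$ is one of the chosen tracks and $j<\nu_\alpha J$. Condition on all other indices. The hidden indices remain independent and uniform. On each chosen track, the reference is now known from the start of the recorded window onward.

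Replay the $H$ recorded windows one after another, starting each from its record. Abandon a replay if a free arc is ever farther than $r/500$ from its reference. All the replays can be carried out using only tests of the form "is $g_{\alpha j}=g$?":

- A model query needs at most one test. The queried point lies in at most one lane, and if it lies in none, then $\varphi$ vanishes near it.
- A free arc can be integrated by testing each lane when the arc first touches it. Its speed is at most $3$, so $(s,q)$ travels at most $9$ in one step. Since lanes are $1/3$ apart, fewer than $40$ tests are needed.

By (9), the total number of tests is at most
$$T=H\cdot\frac{200J}{h}(Q+40)\le8000\,HJ\,2^{n/2}.$$

Suppose that the fixed table is the true table, that the chosen tracks are good, and that the fixed records are their true records. Then the replays reproduce the true windows. By Step 1 they confirm at least $k=HJ/5$ distinct hidden indices. For large $n$ we have $4eT/(kN)\le2^{-n/4}$. By Lemma 6, the probability of confirming that many is at most
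$$2^{-nHJ/40}.\tag{14}$$

**Step 3: Counting.** There are at most $2^{16H}$ tables, because $P\le2^n=16H$. There are at most $2^{4H}$ sets of tracks. By (13) and (14), the probability that at least $H$ tracks are good is at most
$$2^{H(20+nJ/80-nJ/40)}\le1/8$$
for large $n$.

For every seed, the expected fraction of good tracks is therefore at most $1/4+1/8$. Averaging over seeds, we find a choice of open lanes and a track which is good with probability at most $3/8$. On that track the error reaches $r/1000=10^{-6}/\lambda$ with probability at least $5/8$. Taking $\epsilon\le10^{-6}$ completes the proof. ∎

### D. Consequences

**Corollary 4.** *Let $L\ge L_0$ and $n\ge1/\epsilon$. Every realization with overshoot $\Omega$ on $\mathcal C(n,\lambda,L)$ which satisfies (9) has*
$$S\ge\frac{\epsilon^2}{4}\,n\min\left\{D,\frac1{\Omega\lambda}\right\}-n\log\frac2{h\Delta}.\tag{15}$$

*Proof.* Put $D'=\min\{D,\epsilon/(4\Omega\lambda)\}$. If (15) fails, then (10) holds with $D'$ in place of $D$, and in particular $D'\ge1$. For initial errors at most $D'$, the bound (4) gives
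$$|e(t)|\le\Omega(D'+1)\le\epsilon/(2\lambda)$$
with probability at least $1/2$. This contradicts Theorem 3. ∎

For constant $\Omega$, the bound (15) matches Theorem 2(a) up to the factor $\Lambda^2$, once $\min\{D,1/\lambda\}$ exceeds a constant multiple of $\log(2/(h\Delta))$.

*Remark 2.* A digital implementation with $N_c$ collocation nodes and $b$ bits per coordinate has $S=nN_cb$. Under the assumptions of Corollary 4, $N_cb$ must grow linearly with $\min\{D,1/(\Omega\lambda)\}$, apart from the logarithmic term. A different basis or a faster path flow cannot avoid this. The same bound applies to the warm start of an optimizer and to the state of a recurrent policy.

*Remark 3.* Adding an integrator, $\dot x=F(x,v)$ and $\dot v=u$, makes (12) control-affine with a constant input matrix. Put $\zeta=\delta_v-K(x,v)\delta_x$. The metric $\|\delta_x\|_x^2+|\zeta|^2$ is uniformly bounded. It contracts at rate $\lambda$ when $\delta_u$ is chosen so that
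$$\dot\zeta=-\lambda\zeta-(\partial F/\partial v)^\top M\delta_x.$$
This gain is affine in $u$, as allowed in [2]. The proof of Theorem 3 applies to these $2n$-dimensional systems, with the net taken in $(x,v)$. Their gain is unbounded in $u$, so they lie outside the class of Theorem 2.

## V. Conclusion

For systems with dimension-free smoothness bounds, accessed by point evaluations and subject to small disturbances, realizing a CCM with constant overshoot has a worst-case memory threshold of about $n\min\{D,1/\lambda\}$ bits. Above it, a stored path gives a polynomial-time controller. Sufficiently far below it, no architecture avoids exponentially many evaluations per unit time.

The lower bound concerns the transient guarantee (4), and does not rule out eventual convergence after a large excursion. We also leave open whether it holds for control-affine systems whose gain is independent of the input.

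## Appendix

**Lemma 5.** *There is $\rho=\rho(L)\in(0,1]$ such that any $a,b$ with $|b-a|\le\rho$ are joined by a unique minimal geodesic. For $0<\theta\le1/2$, it can be computed to uniform accuracy $\theta$ with $O(\theta^{-1}\log(1/\theta))$ queries and a number of arithmetic operations polynomial in $n$ and $1/\theta$.*

*Proof.* The geodesic equation is $\sigma''=-\Gamma(\sigma)[\sigma',\sigma']$. The Christoffel map $\Gamma$ is formed from $M^{-1}$ and the first derivative of $M$. Hence $\Gamma$ and its derivative are $O(1)$ in operator norm.

A geodesic with initial velocity $v$ has Euclidean speed at most $R|v|$. For $|v|\le1$, its derivative $Y$ with respect to $v$ satisfies
$$Y''=O(|v|^2)Y+O(|v|)Y',\qquad Y(0)=0,\quad Y'(0)=I.$$
So the derivative of $\exp_a$ at $v$ is $I+O(|v|)$. Choose $\rho_1\le1$ such that $v\mapsto\exp_a(v)-a-v$ is $1/2$-Lipschitz on $|v|\le\rho_1$, and put $\rho=\rho_1/(4L)$.

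The map $v\mapsto v+b-\exp_a(v)$ is then a contraction from that ball into the ball of radius $3\rho_1/4$. The initial velocity of any minimal geodesic from $a$ to $b$ has norm at most $R|b-a|\le\rho_1$, so it is the unique fixed point.

Euler's method with $O(1/\theta)$ steps approximates each geodesic to a small constant multiple of $\theta$, with constants independent of $n$. The errors of the fixed-point iteration sum geometrically, so $O(\log(1/\theta))$ iterations suffice. ∎

**Lemma 6.** *Consider finitely many independent random variables, each uniform on a set of size $N$. An adaptive procedure makes at most $T$ tests, each asking whether a chosen variable equals a chosen value. If $k>0$ and $4eT\le kN$, then the probability of positive answers for at least $k$ distinct variables is at most*
$$\left(\frac{4eT}{kN}\right)^{k/2}.$$

*Proof.* Call a test a *hit* if it gives the first positive answer for its variable and is among the first $N/2$ tests of that variable. Given all earlier answers, a test is a hit with probability at most $2/N$.

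At most $2T/N\le k/2$ variables are tested more than $N/2$ times. The event in question therefore requires at least $k'=\lceil k/2\rceil$ hits. Its probability is at most
$$\binom{T}{k'}\left(\frac2N\right)^{k'}\le\left(\frac{2eT}{k'N}\right)^{k'}\le\left(\frac{4eT}{kN}\right)^{k/2}.\qquad∎$$
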